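# When Does Freezing Slow Particles Lower the Variance of Langevin Dynamics?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptively restrained Langevin dynamics freezes the particles whose kinetic energy is below a threshold $K_{\min}$, and leaves unchanged those above a threshold $K_{\max}$. The force evaluations saved are usually weighed against a larger asymptotic variance. We examine this trade-off in continuous time, for smooth periodic potentials and smooth observables of the positions. We first remove the smallness assumption from the known linear response result and resolve the singular limit $K_{\max}\to0$. In space dimension $D$, the leading change of the variance is proportional to $K_{\max}^{1+D/2}$, with an error term uniform in $K_{\min}$. Our main result is a lower bound on the corresponding gain. For one degree of freedom, sufficiently weak freezing strictly *lowers* the variance, for every potential, friction and nonconstant observable. It also lowers the worst-case autocorrelation time. For any number of particles, the variance of a given observable is lowered at large friction, with thresholds up to the thermal scale. Examples show that no universal sign exists with two or more degrees of freedom, and that the ratio of the two variances can be arbitrarily small or large.

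## 1 Introduction

Equilibrium properties of a molecular system are averages with respect to a Boltzmann–Gibbs measure. They are commonly estimated by time averages along Langevin dynamics. The cost of a given accuracy is then the product of the cost of a unit of simulated time and the asymptotic variance of the estimator.

The adaptively restrained (AR) method of Artemova and Redon (2012) acts on the first factor. The kinetic energy of each particle is set to zero below $K_{\min}$ and left unchanged above $K_{\max}$. Slow particles stop, their mutual forces need no update, and the equilibrium law of the positions is preserved. Since a frozen particle explores nothing, one expects to pay through the second factor.

Redon, Stoltz and Trstanova (2016) gave the first analysis of this effect. Their Proposition 1 states that, for $K_{\max}$ fixed and small enough,
$$\sigma^2(K_{\min})=\sigma^2(0)+\mathscr K K_{\min}+O(K_{\min}^2),\qquad \mathscr K>0. \tag{1}$$
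The reference dynamics in (1) is already modified. A comparison with standard Langevin dynamics requires both thresholds to vanish, and that regime is set aside there as too singular. The sign is not settled either. The proof produces a real constant $\mathscr K$, and one of the numerical experiments shows an unexpected decrease of the variance.

Trstanova and Redon (2017) built a tuning strategy on linear approximations of the variance. Stoltz and Trstanova (2018) and Brigati and Stoltz (2023) proved convergence rates for general kinetic energies. Such rates bound the variance from above, but do not order two variances. Comparison results exist for perturbations that keep the invariant measure in phase space, such as antisymmetric drifts (Duncan et al. 2017), changes of friction (Chak et al. 2021) and changes of jump rates (Andrieu and Livingstone 2021). Freezing changes this measure.

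We determine how far (1) can be improved.

- The expansion holds for all thresholds. As $K_{\max}\to0$, the slope $\mathscr K$ is $O(K_{\max}^{D/2})$ and the difference with the standard variance is $O(K_{\max}^{1+D/2})$. Both exponents are optimal.
- The inequality $\mathscr K>0$ cannot be kept. With one degree of freedom, $\mathscr K<0$ for *every* smooth periodic potential, friction and nonconstant smooth observable of the position, once $K_{\max}$ is small. The same holds for any number of particles when the friction is large enough.
- With two or more degrees of freedom, both signs occur at small friction.

All results concern the continuous-time process. We do not address the restrictions that a modified kinetic energy puts on the time step.

Section 2 fixes the setting, and Section 3 gives the expansions of the variance. The lower bounds on the gain are stated in Section 4, and the examples that delimit them in Section 5. Section 6 contains the proofs.

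## 2 Restrained Langevin dynamics

We consider $N$ particles of equal mass in dimension $D$, with positions in $\mathcal D=(L\mathbb T)^d$, where $d=ND$. Units are chosen so that the mass and the inverse temperature equal 1. Thus $U_{\rm std}(p)=|p|^2/2$.

**Assumption 1.** The potential $V$ and the observable $A$ belong to $C^\infty(\mathcal D)$. With $\pi$ the probability measure proportional to $e^{-V}dq$, we have $\int A\,d\pi=0$ and $A\neq0$. The kinetic energy $U$ is smooth and even, and $U-U_{\rm std}$ is bounded with bounded gradient.

For a friction $\gamma>0$, the dynamics
$$dq_t=\nabla U(p_t)\,dt,\qquad dp_t=-\nabla V(q_t)\,dt-\gamma\nabla U(p_t)\,dt+\sqrt{2\gamma}\,dW_t$$
has generator
$$\mathcal L_U=\nabla U\cdot\nabla_q-\nabla V\cdot\nabla_p+\gamma(\Delta_p-\nabla U\cdot\nabla_p).$$
It preserves $\mu_U=\pi\otimes\rho_U$, where $\rho_U$ is the probability measure proportional to $e^{-U}dp$. Let $\Phi_U$ be the centered solution of $-\mathcal L_U\Phi_U=A$, constructed in Section 6.1. The asymptotic variance is
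$$\sigma_U^2=\lim_{t\to\infty}\frac1t\,\mathbb E_{\mu_U}\Big(\int_0^tA(q_s)\,ds\Big)^2=2\gamma\int|\nabla_p\Phi_U|^2d\mu_U=2\int A\Phi_U\,d\mu_U. \tag{2}$$

### 2.1 The AR kinetic energy

Fix a nonincreasing $\chi\in C^\infty(\mathbb R)$, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For $0\le K_{\min}<K_{\max}$, set $U_{\rm AR}(p)=\sum_{i=1}^Nu(p_i)$ with
$$u(p_i)=\frac{|p_i|^2}2\left[1-\chi\Big(\frac{|p_i|^2/2-K_{\min}}{K_{\max}-K_{\min}}\Big)\right].$$
We write $K=K_{\max}$ and $r=K_{\min}/K$. The subscripts AR and std refer to $U_{\rm AR}$ and $U_{\rm std}$.

The natural small parameter is the weight that restraining adds to the standard Gaussian law $\mathcal N$ on $\mathbb R^D$:
$$\eta(p_i)=e^{|p_i|^2/2-u(p_i)}-1\ge0,\qquad \varepsilon=\int\eta\,d\mathcal N.$$
The function $\eta$ is supported in $\{|p_i|^2\le2K\}$ and bounded by $e^K-1$. In polar coordinates we find, uniformly in $r\in[0,1)$,
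$$\varepsilon=\frac{K^{1+D/2}}{\Gamma(D/2)}\big(\kappa(r)+O(K)\big),\qquad \kappa(r)=\int_0^1y^{D/2}\chi\Big(\frac{y-r}{1-r}\Big)dy. \tag{3}$$
Note that $0<\kappa(0)\le\kappa(r)\le1$ and $\kappa'(0)>0$.

## 3 Response of the variance

Write $\check f(q,p)=f(q,-p)$ and
$$\mathsf b(f,g)=\gamma\nabla_pf\cdot\nabla_pg+\nabla_pf\cdot\nabla_qg-\nabla_qf\cdot\nabla_pg.$$
The response is governed by the function
$$h_U(p)=2\int_{\mathcal D}\Big[A(\Phi_U+\check\Phi_U)-\mathsf b(\Phi_U,\check\Phi_U)\Big]d\pi. \tag{4}$$
The pairing of $\Phi_U$ with its momentum reversal also underlies the formula of Chak et al. (2021) for the derivative in the friction.

### 3.1 Linear response without smallness

**Proposition 1.** Let $U,\widetilde U$ satisfy Assumption 1 and lie within uniform distance $M$ of $U_{\rm std}$. There is a constant $C$, depending only on $V,A,\gamma,M$, such that $\|h_U\|_{L^1(\rho_U)}\le C$ and
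$$\Big|\sigma^2_{\widetilde U}-\sigma_U^2+\int(h_U-\sigma_U^2)(\widetilde U-U)\,d\rho_U\Big|\le C\|\widetilde U-U\|_{L^\infty}^2.$$

No derivative of the kinetic energy enters this bound. The map $(K_{\min},K_{\max})\mapsto U_{\rm AR}-U_{\rm std}$ is smooth into $L^\infty$. Hence the variance has a first-order expansion with quadratic remainder around every pair $0\le K_{\min}<K_{\max}$. In particular, the slope $\mathscr K\in\mathbb R$ in (1) is defined for all $K_{\max}>0$.

### 3.2 The limit of vanishing thresholds

Define the *gain coefficient*
$$\mathcal G=\sum_{i=1}^N\Big(\sigma^2_{\rm std}-\mathbb E_{\rho_{\rm std}}\big[h_{\rm std}\,\big|\,p_i=0\big]\Big).$$
It is a quadratic form in $A$ and involves only the standard dynamics.

**Theorem 1.** Under Assumption 1, there is a constant $C$ such that, for all $0\le K_{\min}<K\le1$,
$$\big|\sigma_{\rm AR}^2-\sigma^2_{\rm std}+\varepsilon\,\mathcal G\big|\le CK\varepsilon.$$
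Moreover, as $K\to0$,
$$\mathscr K=-\frac{\kappa'(0)}{\Gamma(D/2)}\,\mathcal G\,K^{D/2}+O(K^{1+D/2}).$$

The first estimate holds however abrupt the transition between the frozen and the free regime is.

## 4 Lower bounds on the gain

### 4.1 One degree of freedom

For $d=1$, expand $\Phi_{\rm std}=\sum_{n\ge0}\Phi_n(q)H_n(p)$ in the monic Hermite polynomials, which satisfy $\int H_n^2\,d\mathcal N=n!$.

**Theorem 2.** Let $d=1$. For all $V,A$ as in Assumption 1 and all $\gamma>0$,
$$\mathcal G\ \ge\ 2\gamma\,\big\|\partial_p^2\Phi_{\rm std}(\cdot,0)\big\|^2_{L^2(\pi)}+\frac\gamma4\sum_{n\ge3}n\,n!\,\|\Phi_n\|^2_{L^2(\pi)}\ >\ 0. \tag{5}$$
Consequently, there are $K_0,c>0$, depending on $V,A,\gamma,\chi$, such that
$$\sigma^2_{\rm AR}\le\sigma_{\rm std}^2-cK^{3/2}\quad\text{and}\quad\mathscr K\le-cK^{1/2}\qquad\text{for }0\le K_{\min}<K\le K_0.$$

The potential need not have a single well or any symmetry. The threshold $K_0$ has to depend on $A$, by Theorem 4(b) below. The worst case over all observables nevertheless improves. Let
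$$\tau_U=\sup_A\frac{\sigma^2_U}{\|A\|^2_{L^2(\pi)}}$$
be the largest integrated autocorrelation time of an observable of the position.

**Corollary 1.** Let $d=1$. There are $K_1,c>0$, depending only on $V,\gamma,\chi$, such that $\tau_{\rm AR}\le\tau_{\rm std}-cK^{3/2}$ for $0\le K_{\min}<K\le K_1$.

### 4.2 Many particles at large friction

Let $\psi$ solve $-\Delta\psi+\nabla V\cdot\nabla\psi=A$ on $\mathcal D$, and set $I_A=\int|\nabla^2\psi|^2d\pi$, with the Frobenius norm. Then $I_A>0$, since $\psi$ is periodic and nonconstant.

**Theorem 3.** Let $N,D\ge1$, let $V,A$ satisfy Assumption 1, and fix $K_*<D/2$. As $\gamma\to\infty$, we have $\mathcal G=2I_A/\gamma+O(\gamma^{-2})$. There is $\gamma_0$, depending on $V,A,K_*$, such that for all $\gamma\ge\gamma_0$ and all $0\le K_{\min}<K\le K_*$,
$$\sigma^2_{\rm std}-\sigma^2_{\rm AR}\ \ge\ \frac{\varepsilon}{1+\varepsilon}\Big(1-\frac{2K_*}D\Big)\frac{I_A}\gamma.$$

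The exponents in Theorem 1 are therefore attained for all $N$ and $D$. The thresholds in Theorem 3 need not be small, since $D/2$ is the mean kinetic energy of a standard particle. For $D=3$ and both thresholds close to $3/2$, each particle is frozen more than three quarters of the time.

## 5 Examples

The following examples delimit Theorem 2. The first shows that the restriction $d=1$ is necessary. The other two show that the effect of freezing can be large in either direction, however small $K_{\max}$ is.

**Theorem 4.**

(a) Let $ND\ge2$ and $M>0$. There are a box size $L$, a friction $\gamma$, and $V,A$ as in Assumption 1 for which $\mathcal G\le-M\sigma^2_{\rm std}<0$. There are others for which $\mathcal G\ge M\sigma_{\rm std}^2$.

(b) Let $d=1$. For every $V$, $\gamma$ and $0<K_{\min}<K$, we have $\sup_A\sigma^2_{\rm AR}/\sigma^2_{\rm std}=\infty$.

(c) Let $d=1$, $L=2\pi$, $V=\lambda\cos q$ and $A=V-\int V d\pi$. For every $K>0$,
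$$\lim_{\lambda\to\infty}\ \limsup_{\gamma\to0,\ K_{\min}\to K}\ \frac{\sigma^2_{\rm AR}}{\sigma^2_{\rm std}}=0.$$

For $\lambda=1$, the system in (c) is the one-dimensional test case of Redon et al. (2016). The increase of the variance that they compute at thresholds such as $K_{\max}=4$ is compatible with Theorem 2, which concerns small thresholds.

## 6 Proofs

### 6.1 Estimates for the Poisson equation

Integration by parts gives, for test functions,
$$-\int g\,\mathcal L_Uf\,d\mu_U=B_U(f,g):=\int\mathsf b(f,g)\,d\mu_U.$$
In this form, $U$ appears only through the weight.

Let $\|\cdot\|$ be the norm of $L^2(\mu_U)$, and set $\|f\|_k=\sum_{|\alpha|\le k}\|\partial_q^\alpha f\|$. Write $\bar f=\int f\,d\rho_U$ and $\nabla_q^*=-\operatorname{div}_q+\nabla V\cdot$. Let $\mathcal X$ be the space of functions with $\|f\|_k+\|\nabla_pf\|_k<\infty$ for all $k$. It does not depend on $U$.

**Lemma 1.** Let $\|U-U_{\rm std}\|_{L^\infty}\le M$ and $\gamma\ge\gamma_*>0$. Suppose that the function $F$ and the vector field $J$ have finite norms $\|\cdot\|_k$ for all $k$, and that $\int F\,d\mu_U=0$. There is a unique centered $f\in\mathcal X$ such that
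$$B_U(f,g)=\int(Fg+J\cdot\nabla_pg)\,d\mu_U\qquad\text{for all }g\in H^1(\mu_U). \tag{6}$$
It satisfies
$$\|f\|_k+\gamma\|\nabla_pf\|_k\le C_kS_k,\qquad S_k:=\gamma\|\bar F\|_k+\|F\|_k+\|J\|_k. \tag{7}$$
The constant depends only on $k,d,M,\gamma_*$, the Poincaré constant of $\pi$, and uniform bounds on the derivatives of $V$ of orders $2$ to $k+2$.

*Proof.* Add $\gamma\delta^2\int\nabla_qf\cdot\nabla_qg\,d\mu_U$ to $B_U$, with $0\le\delta\le\min(1,1/\gamma)$. For $\delta>0$, the Lax–Milgram theorem gives a centered solution in $H^1(\mu_U)$. Difference quotients in $q$ show that it belongs to $\mathcal X$. It therefore suffices to prove (7) for solutions in $\mathcal X$, uniformly in $\delta$. Weak compactness then gives existence at $\delta=0$, and (7) gives uniqueness.

Set $E(f)^2=\|\nabla_pf\|^2+\delta^2\|\nabla_qf\|^2$. As a bounded perturbation of a Gaussian measure, $\rho_U$ satisfies a Poincaré inequality. Hence $\|f-\bar f\|\le CE(f)$, and the choice $g=f$ gives
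$$\gamma E(f)^2\le\|\bar F\|\,\|\bar f\|+C(\|F\|+\|J\|)E(f). \tag{8}$$

To bound $\bar f$, we use a test function familiar from hypocoercivity (Dolbeault et al. 2015; Albritton et al. 2024). Solve $\nabla_q^*\nabla\varphi=\bar f$. The Poincaré inequality and Bochner's identity give $\|\nabla\varphi\|+\|\nabla^2\varphi\|\le C\|\bar f\|$. For $g=p\cdot\nabla\varphi$, we have $\int\nabla_qf\cdot\nabla_pg\,d\mu_U=\|\bar f\|^2$. Bounding the other terms by the Cauchy–Schwarz inequality, we obtain
$$\|f\|\le C\big[(1+\gamma)E(f)+\|F\|+\|J\|\big], \tag{9}$$
with $C$ independent of $\gamma>0$. Together, (8) and (9) give $(\gamma E(f))^2\le CS_0(\gamma E(f)+S_0)$. Thus $\|f\|+\gamma E(f)\le CS_0$.

In the differential form of the equation, the only coefficient that depends on $q$ is $\nabla V$. So $\partial_q^\alpha f$ solves the same problem with data $\partial_q^\alpha J$ and
$$\partial_q^\alpha F-[\partial_q^\alpha,\nabla V]\cdot(\nabla_pf+\gamma\delta^2\nabla_qf).$$
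The commutator has norm at most $C\sum_{|\alpha'|<|\alpha|}E(\partial_q^{\alpha'}f)$, which is at most $CS_k/\gamma$ by induction. The mean of $\partial_{q_j}\partial_q^{\alpha'}f$ is bounded by $\|\partial_jV\|\,\|\partial_q^{\alpha'}f\|$, and $\|\partial_jV\|^2=\int\partial_j^2V\,d\pi$. Applying the case $k=0$ to the centered part of $\partial_q^\alpha f$ completes the induction. ∎

We define $\Phi_U$ by taking $F=A$ and $J=0$. It is smooth, since all its $q$-derivatives are controlled and the equation is elliptic in $p$. Itô's formula gives
$$\int_0^tA(q_s)\,ds=\Phi_U(q_0,p_0)-\Phi_U(q_t,p_t)+\sqrt{2\gamma}\int_0^t\nabla_p\Phi_U\cdot dW_s,$$
and (2) follows by stationarity.

Let $\mathscr S$ be the space of smooth functions whose derivatives of all orders grow at most polynomially. We use the known fact that $\Phi_{\rm std}\in\mathscr S$ (Talay 2002; Kopec 2015; for the torus, Redon et al. 2016, Corollary 1, with $U=U_{\rm std}$). Below, $H^k$ means $H^k(\mu_{\rm std})$, with derivatives in all variables.

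**Lemma 2.** Let $f\in\mathscr S$ be centered, $F=-\mathcal L_{\rm std}f$ and $\gamma\ge\gamma_*$. With constants as in Lemma 1,
$$\|f\|_{H^k}+\gamma\|\nabla_pf\|_{H^k}\le C_k\big(\gamma\|\bar F\|_{H^k}+\|F\|_{H^k}\big).$$

*Proof.* Lemma 1 handles the pure $q$-derivatives. For $\alpha'\ne0$, the function $v=\partial_q^\alpha\partial_p^{\alpha'}f$ satisfies
$$(\gamma|\alpha'|-\mathcal L_{\rm std})v=\partial_q^\alpha\partial_p^{\alpha'}F+\sum_j\alpha'_j\,\partial_q^{\alpha+e_j}\partial_p^{\alpha'-e_j}f-[\partial_q^\alpha,\nabla V]\cdot\nabla_p\partial_p^{\alpha'}f.$$
Testing with $v$ bounds $\gamma(\|v\|+\|\nabla_pv\|)$ by twice the norm of the right-hand side. We conclude by induction on $|\alpha|+|\alpha'|$, and then on $|\alpha'|$. ∎

### 6.2 Proof of Proposition 1

**Lemma 3.** Let $U,\widetilde U$ be as in Proposition 1, and let $\gamma\ge\gamma_*$. Set $\omega=1-e^{\widetilde U-U}$ and
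$$F=\omega\,(A-\nabla_q^*\nabla_p\Phi_U),\qquad J=\omega\,(\nabla_q-\gamma\nabla_p)\Phi_U.$$
Let $S_1$ be given by (7) for the kinetic energy $\widetilde U$, and let $R$ be $\Phi_{\widetilde U}-\Phi_U$ minus its $\mu_{\widetilde U}$-mean. Then
$$\|R\|_{H^1}\le CS_1,\qquad \Big|\sigma^2_{\widetilde U}-\int h_U\,d\rho_{\widetilde U}\Big|\le \frac{C}{\gamma}S_1^2.$$
In particular, $\int h_U\,d\rho_U=\sigma_U^2$.

*Proof.* The function $Ag-\mathsf b(\Phi_U,g)$ has zero integral against $\mu_U$, which is proportional to $(1-\omega)\mu_{\widetilde U}$. Therefore
$$B_{\widetilde U}(R,g)=\int\omega\,\big[Ag-\mathsf b(\Phi_U,g)\big]d\mu_{\widetilde U}.$$
After an integration by parts in $q$, this is (6) with the stated data. Lemma 1 gives $\|R\|_1+\gamma\|\nabla_pR\|\le CS_1$.

Since $\widetilde U$ is even, $B_{\widetilde U}(\check f,\check g)=B_{\widetilde U}(g,f)$. Thus $B_{\widetilde U}(g,\check\Phi_{\widetilde U})=\int Ag\,d\mu_{\widetilde U}$. Additive constants do not affect (4), so we may replace $\Phi_U$ there by $\Phi_{\widetilde U}-R$. After integration against $\rho_{\widetilde U}$, the terms linear in $R$ cancel:
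$$\int h_U\,d\rho_{\widetilde U}=\sigma_{\widetilde U}^2-2B_{\widetilde U}(R,\check R).$$
Finally, $|B_{\widetilde U}(R,\check R)|\le\gamma\|\nabla_pR\|^2+2\|\nabla_pR\|\,\|\nabla_qR\|\le CS_1^2/\gamma$. ∎

By Lemma 1, $\|h_U\|_{L^1(\rho_U)}\le C$ and $S_1\le C\|\widetilde U-U\|_{L^\infty}$. Proposition 1 now follows from the uniform expansion
$$\frac{d\rho_{\widetilde U}}{d\rho_U}=1-(\widetilde U-U)+\int(\widetilde U-U)\,d\rho_U+O\big(\|\widetilde U-U\|_{L^\infty}^2\big).\qquad∎$$

### 6.3 Proof of Theorem 1

From now on, $\Phi=\Phi_{\rm std}$ and $h=h_{\rm std}$. For $K\le D$, the Sobolev embedding in the variable $p_i$ on a fixed ball gives
$$\int\eta(p_i)\,g^2\,d\mu_{\rm std}\le C\varepsilon\|g\|_{H^D}^2,\qquad \mathbb E_{\mu_{\rm std}}[g^2\mid p_i=0]\le C\|g\|^2_{H^D}, \tag{10}$$
with $C$ depending only on $D$.

Apply Lemma 3 with $U=U_{\rm std}$ and $\widetilde U=U_{\rm AR}$. Here $0\le\omega\le\sum_i\eta(p_i)\le CK$, so (10) gives $S_1^2\le CK\varepsilon$. Hence
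$$\|R\|^2_{H^1}\le CK\varepsilon,\qquad \sigma_{\rm AR}^2-\sigma^2_{\rm std}=\int(h-\sigma^2_{\rm std})\,d\rho_{\rm AR}+O(K\varepsilon). \tag{11}$$
The density of $\rho_{\rm AR}$ with respect to $\rho_{\rm std}$ is $(1+\varepsilon)^{-N}\prod_i(1+\eta(p_i))$, and the product equals $1+(1+O(K))\sum_i\eta(p_i)$. The constant term does not contribute to (11). Set $h_i(p_i)=\mathbb E_{\rho_{\rm std}}[h\mid p_i]$. Then
$$\sigma_{\rm AR}^2-\sigma^2_{\rm std}=\sum_i\int(h_i-\sigma^2_{\rm std})\,\eta\,d\mathcal N+O(K\varepsilon).$$
The function $h_i$ is smooth, while $\eta$ is even and supported in $\{|p_i|^2\le2K\}$. So $\int h_i\eta\,d\mathcal N=\varepsilon h_i(0)+O(K\varepsilon)$. This proves the first estimate.

Now let $K_{\min}=0$, and set
$$v(p_i)=-\partial_{K_{\min}}u(p_i)=-y(1-y)\chi'(y),\qquad y=\frac{|p_i|^2}{2K}.$$
By Proposition 1,
$$\mathscr K=\sum_i\int(h_{\rm AR}-\sigma^2_{\rm AR})\,v(p_i)\,d\rho_{\rm AR}.$$
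The function $v$ is bounded and its support has measure $O(K^{D/2})$. The difference $h_{\rm AR}-h$ consists of terms that are linear or quadratic in $R$, $\check R$ and their gradients. By (3) and (11),
$$\int|h_{\rm AR}-h|\,v(p_i)\,d\rho_{\rm AR}\le C\big(K^{D/4}\sqrt{K\varepsilon}+K\varepsilon\big)\le CK^{1+D/2}.$$
Replacing $\sigma^2_{\rm AR}$ and $\rho_{\rm AR}$ by their standard counterparts, and then $h_i$ by $h_i(0)$, causes errors of at most the same order. It remains to note that $\int v\,d\mathcal N=K^{D/2}(\kappa'(0)+O(K))/\Gamma(D/2)$. ∎

### 6.4 Proof of Theorem 2

#### 6.4.1 Outline

In this section, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\pi)$. Set $a=\partial_q$ and $a^*=-\partial_q+V'$. The quantity $h(0)$ contains a term with a $q$-derivative, which has no evident sign. We remove this derivative by summing the Hermite hierarchy along diagonals. This expresses $\mathcal G/\gamma$ through two explicit infinite matrices that depend on neither $V$ nor $\gamma$. We then decompose these matrices into positive ones.

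#### 6.4.2 Elimination of the potential

We have $\mathcal L_{\rm std}=(p-\partial_p)a-a^*\partial_p-\gamma(p-\partial_p)\partial_p$. The Poisson equation is thus the classical hierarchy (Risken 1984)
$$a^*\Phi_1=A,\qquad a\Phi_{n-1}-(n+1)a^*\Phi_{n+1}=\gamma n\Phi_n\quad(n\ge1). \tag{12}$$
With the convention $(-1)!!=0!!=1$, introduce
$$x_k=(-1)^k(2k-1)!!\,\Phi_{2k},\qquad y_k=(-1)^k(2k+1)!!\,\Phi_{2k+1},\qquad w_k=\frac{(2k)!!}{(2k-1)!!}.$$
Since $\Phi\in\mathscr S$, the norms of $x_k$, $y_k$ and their derivatives decay faster than any power of $k$. This justifies all rearrangements below. Evaluating the Hermite series at $p=0$ gives
$$\Phi(\cdot,0)=\sum_kx_k,\qquad \partial_p\Phi(\cdot,0)=\sum_ky_k,\qquad\partial_p^2\Phi(\cdot,0)=-\sum_k2k\,x_k. \tag{13}$$
By (2), with the terms matching one by one,
$$\frac{\sigma^2_{\rm std}}{2\gamma}=\sum_nn\,n!\,\|\Phi_n\|^2=\sum_k\big(2kw_k\|x_k\|^2+w_k\|y_k\|^2\big). \tag{14}$$
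Set $T_{kl}=\langle ax_k,y_l\rangle$. From (4), (13) and $A=a^*y_0$,
$$\frac{h(0)}2=\gamma\Big\|\sum_ky_k\Big\|^2-2\sum_{k\ge0,\ l\ge1}T_{kl}. \tag{15}$$

In the new variables, (12) reads
$$w_k\,ax_k+w_{k+1}\,a^*x_{k+1}=\gamma w_ky_k,\qquad ay_l+a^*y_{l+1}=-2(l+1)\gamma\,x_{l+1}.$$
Pair the first equation with $y_l$ and use the second. This gives
$$w_kT_{kl}-w_{k+1}T_{k+1,l+1}=\gamma w_k\langle y_k,y_l\rangle+2\gamma(l+1)w_{k+1}\langle x_{k+1},x_{l+1}\rangle.$$
Telescoping,
$$\frac{T_{kl}}\gamma=\frac1{w_k}\Big[\sum_{j\ge0}w_{k+j}\langle y_{k+j},y_{l+j}\rangle+\sum_{j\ge1}2(l+j)w_{k+j}\langle x_{k+j},x_{l+j}\rangle\Big].$$
Let $s_m=\sum_{k=0}^mw_k^{-1}$, with $s_m=0$ for $m<0$. By induction, $w_ms_m=2m+1$ and $w_ms_{m-1}=2m$. Collecting the terms with $k+j=m$ and $l+j=n$, we find
$$\frac1\gamma\sum_{k\ge0,\,l\ge1}T_{kl}=\sum_{m,n\ge0}(2m+1-w_ms_{m-n})\langle y_m,y_n\rangle+\sum_{m,n\ge1}2n(2m-w_ms_{m-n})\langle x_m,x_n\rangle.$$
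Insert this and (14), (15) in $\mathcal G=\sigma^2_{\rm std}-h(0)$, and symmetrize. The result is
$$\frac{\mathcal G}{2\gamma}=\Big\|\sum_k2k\,x_k\Big\|^2+\sum_{m,n}X_{mn}\langle x_m,x_n\rangle+\sum_{m,n}Y_{mn}\langle y_m,y_n\rangle, \tag{16}$$
where the symmetric matrices $X,Y$ are given, for $m\ge n\ge0$, by
$$X_{mn}=2n(Z_{mn}-1),\qquad Y_{mn}=2n+Z_{mn},\qquad Z_{mn}=2m+1-w_ms_{m-n}.$$

#### 6.4.3 Positivity of the matrices

**Lemma 4.** Let $j\ge1$. Let $(r_n)_{n\ge j-1}$ be convex, nondecreasing and of polynomial growth, with $r_{j-1}=0$. Let $(b_n)_{n\ge j}$ be positive and nonincreasing. Set $G_{mn}=r_{\min(m,n)}b_mb_n$ for $m,n\ge j$, and $G_{mn}=0$ otherwise. For every rapidly decaying sequence $(z_n)$ in a Hilbert space,
$$\sum_{m,n}G_{mn}\langle z_m,z_n\rangle\ge\frac14\sum_{n\ge1}(G_{nn}-G_{n,n-1})\|z_n\|^2. \tag{17}$$

*Proof.* Let $t_n=\sum_{m\ge n}b_mz_m$ and $\delta_n=r_n-r_{n-1}$. The left-hand side equals $\sum_{n\ge j}\delta_n\|t_n\|^2$. Since $b_nz_n=t_n-t_{n+1}$ and $\delta_n\le\delta_{n+1}$,
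$$\delta_nb_n^2\|z_n\|^2\le2\delta_n\|t_n\|^2+2\delta_{n+1}\|t_{n+1}\|^2.$$
Sum over $n$, and note that $G_{nn}-G_{n,n-1}\le\delta_nb_n^2$. ∎

Write $t^{\underline j}=t(t-1)\cdots(t-j+1)$. Define $c_j>0$ by $1-\sqrt{1-z}=\sum_{j\ge1}c_jz^j$. We have $s_{k-1}/s_k=2k/(2k+1)$. The Chu–Vandermonde identity therefore gives, for $m\ge n$,
$$\frac{s_{m-n}}{s_m}=\frac{m^{\underline n}}{(m+\frac12)^{\underline n}}={}_2F_1\big(-n,-\tfrac12;-m-\tfrac12;1\big)=1-\sum_{j=1}^nc_j\frac{n^{\underline j}}{(m+\frac12)^{\underline j}}.$$
Since $c_1=1/2$, it follows that
$$Y_{mn}=3n+\sum_{j=2}^n2c_j\frac{n^{\underline j}}{(m-\frac12)^{\underline{j-1}}},\qquad X_{mn}=2n(n-1)+\sum_{j=2}^n4c_j\frac{n\cdot n^{\underline j}}{(m-\frac12)^{\underline{j-1}}}.$$

Each summand is a positive multiple of a matrix covered by Lemma 4. For $n$ and $n(n-1)$, take $b_n=1$. For the term of index $j$, take $b_n=1/(n-\frac12)^{\underline{j-1}}$, and let $r_n$ be $n^{\underline j}(n-\frac12)^{\underline{j-1}}$ or $n$ times this quantity. These sequences are convex, because they are products of affine functions that are nonnegative and increasing on $[j-1,\infty)$.

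Inequality (17) is linear in $G$, so it holds for $X$ and $Y$. Moreover, $Z_{nn}-Z_{n,n-1}=w_n(s_1-s_0)=w_n/2$ and $Z_{n,n-1}\ge n-1$. Thus
$$Y_{nn}-Y_{n,n-1}\ge\frac{w_n}2\quad(n\ge1),\qquad X_{nn}-X_{n,n-1}=nw_n+2(Z_{n,n-1}-1)\ge nw_n\quad(n\ge2),$$
while $X_{11}=X_{10}=0$. By (13) and (16),
$$\frac{\mathcal G}{2\gamma}\ge\|\partial_p^2\Phi(\cdot,0)\|^2+\frac18\sum_{n\ge1}w_n\|y_n\|^2+\frac18\sum_{n\ge2}2nw_n\|x_n\|^2.$$
In view of (14), this is the first inequality in (5).

Suppose that the lower bound vanishes. Then $\Phi_n=0$ for $n\ge3$, and next $\Phi_2=0$. By (12), $\Phi_1$ is constant and $\Phi_0'=\gamma\Phi_1$. Periodicity forces $\Phi_1=0$, hence $A=0$, which is excluded. The remaining statements follow from Theorem 1 and (3). ∎

### 6.5 Proof of Corollary 1

Define $\Sigma_UA=2\bar\Phi_U$, and let $\Sigma_U$ vanish on constants. By Lemma 1, this operator extends boundedly to each $H^k(\pi)$, uniformly for $K\le1$. It is nonnegative by (2), and symmetric because $B_U(\check f,\check g)=B_U(g,f)$. Its norm on $L^2(\pi)$ is $\tau_U$.

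We use an elementary form of velocity averaging (Golse et al. 1988). Let $\theta(p)\in[0,1]$ be smooth, equal to 0 for $|p|\le\delta$ and to 1 for $|p|\ge2\delta$. Take $U=U_{\rm std}$, or $U=U_{\rm AR}$ with $2K\le\delta^2$. Multiply the Poisson equation by $\theta/p$ and integrate in $p$:
$$\partial_q\int\theta\,\Phi_U\,d\rho_U=\int\Big[\frac\theta p\,(V'\partial_p\Phi_U-A)+\gamma\Big(\frac\theta p\Big)'\partial_p\Phi_U\Big]d\rho_U.$$
Splitting $1=\theta+(1-\theta)$, we obtain $\Sigma_U=\Sigma'+\Sigma''$ with
$$\|\Sigma'\|_{H^k(\pi)\to H^{k+1}(\pi)}\le C_{k,\delta},\qquad\|\Sigma''\|_{H^k(\pi)\to H^k(\pi)}\le C_k\sqrt\delta.$$
This has three consequences.

1. The operator $\Sigma_{\rm std}$ is compact. Its top eigenspace $\mathcal V$ is therefore finite-dimensional, and $\tau_{\rm std}$ is isolated in the spectrum.
2. The elements of $\mathcal V$ are smooth. Indeed, if $A\in\mathcal V\cap H^k(\pi)$ and $\delta$ is small, then $A=(\tau_{\rm std}-\Sigma'')^{-1}\Sigma'A$ belongs to $H^{k+1}(\pi)$.
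3. We have $\Sigma_{\rm AR}\to\Sigma_{\rm std}$ in norm on $L^2(\pi)$ as $K\to0$. To see this, let $P_n$ project onto the first $n$ eigenfunctions of $a^*a$. Choosing $\delta$ small and then $n$ large makes $\|\Sigma_U-P_n\Sigma_UP_n\|\le2\|(1-P_n)\Sigma_U\|$ small, uniformly for $2K\le\delta^2$. Theorem 1 and polarization give $P_n\Sigma_{\rm AR}P_n\to P_n\Sigma_{\rm std}P_n$.

By Theorem 2, $\mathcal G$ is positive definite on $\mathcal V$. By (11), $\|(\Sigma_{\rm AR}-\Sigma_{\rm std})A_0\|\le C\sqrt{K\varepsilon}\,\|A_0\|$ for $A_0\in\mathcal V$. Write $A=A_0+A_1$ with $A_0\in\mathcal V$ and $A_1\perp\mathcal V$. For small $K$,
$$\langle A,\Sigma_{\rm AR}A\rangle\le(\tau_{\rm std}-c\varepsilon)\|A_0\|^2+C\sqrt{K\varepsilon}\,\|A_0\|\,\|A_1\|+(\tau_{\rm std}-c)\|A_1\|^2.$$
By Young's inequality, the right-hand side is at most $(\tau_{\rm std}-c\varepsilon/2)\|A\|^2$ when $K$ is small enough. We conclude with (3). ∎

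### 6.6 Proof of Theorem 3

Let $\gamma\ge1$. For functions on phase space, $O(\cdot)$ is understood in every $H^k$. We first expand $\Phi$ around the overdamped limit; compare Hairer and Pavliotis (2008).

The function $\Psi=\gamma\psi(q+p/\gamma)$ is annihilated by $\nabla_q-\gamma\nabla_p$. Hence
$$-\mathcal L_{\rm std}(\Phi-\Psi)=A(q)+\Delta\psi(q+p/\gamma)-\nabla V(q)\cdot\nabla\psi(q+p/\gamma).$$
The right-hand side equals $\gamma^{-1}$ times a function linear in $p$, plus $O(\gamma^{-2})$. Its average in $p$ is thus $O(\gamma^{-2})$, and Lemma 2 gives
$$Q:=\nabla_q\Phi-\gamma\nabla\psi=\nabla^2\psi\,p+O(\gamma^{-1}),\qquad \Xi:=(\nabla_q-\gamma\nabla_p)\Phi=O(\gamma^{-1}). \tag{18}$$
We have $\gamma\,\mathsf b(\Phi,\check\Phi)=\nabla_q\Phi\cdot\nabla_q\check\Phi-\Xi\cdot\check\Xi$ and $A=\nabla_q^*\nabla\psi$. Therefore
$$h=2\gamma\|\nabla\psi\|^2+\frac2\gamma\int(\Xi\cdot\check\Xi-Q\cdot\check Q)\,d\pi=2\gamma\|\nabla\psi\|^2+\frac2\gamma\int|\nabla^2\psi\,p|^2d\pi+\frac{e_\gamma(p)}{\gamma^2}.$$
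Here $e_\gamma$ is the $\pi$-integral of a finite sum of products of two functions that are $O(1)$. The expansion of $\mathcal G$ follows from the second estimate in (10).

Next, $|d\rho_{\rm AR}/d\rho_{\rm std}-1|\le C(\varepsilon+\sum_i\eta(p_i))$. The first estimate in (10) then gives $|\int e_\gamma\,d(\rho_{\rm AR}-\rho_{\rm std})|\le C\varepsilon$. Under $\rho_{\rm AR}$, the covariance matrix of $p$ is $m\,\mathrm{Id}$, where
$$1-m=\frac1{1+\varepsilon}\int\Big(1-\frac{|p_i|^2}D\Big)\eta\,d\mathcal N\ge\frac\varepsilon{1+\varepsilon}\Big(1-\frac{2K_*}D\Big).$$

It remains to bound the error in Lemma 3. By (18), its data are $J=\omega\Xi$ and
$$F=\omega\big[-\gamma^{-1}\nabla_q^*(\nabla^2\psi\,p)+O(\gamma^{-2})\big].$$
The leading term of $F$ is odd in $p$, so it does not contribute to $\bar F$. By (10), $S_1\le C\sqrt\varepsilon/\gamma$. Altogether, uniformly in the thresholds,
$$\sigma^2_{\rm std}-\sigma^2_{\rm AR}=\frac{2(1-m)I_A}\gamma+O\Big(\frac{\varepsilon}{\gamma^{2}}\Big).$$
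This proves the claim. ∎

### 6.7 Proof of Theorem 4

#### 6.7.1 Part (a): two oscillators near resonance

In this proof, indices label scalar coordinates. Coordinates 1 and 2 belong to the same particle if $D\ge2$, and to different particles if $D=1$.

We first work on $\mathbb R^2$, with
$$V=\tfrac12(\nu_1^2q_1^2+\nu_2^2q_2^2),\qquad \nu_1=1,\qquad\nu_2=2+\tfrac32s\gamma,\qquad s=\pm1.$$
Set $\xi_j=\nu_jq_j$, $z_j=\xi_j+\mathrm ip_j$, $\zeta=z_1^2\bar z_2$ and $A=(\xi_1^2-1)\xi_2$.

The generator preserves the span of the Hermite polynomials of total degree 3 in $(\xi,p)$, a finite-dimensional space which contains $A$. On this space it is affine in $\gamma$. At $\gamma=0$ it is antisymmetric, and its kernel is spanned by $\zeta$ and $\bar\zeta$. The projection of $A$ onto this kernel is $(\zeta+\bar\zeta)/8$.

We have $\mathbb E|\zeta|^2=16$, $\mathbb E|\nabla_p\zeta|^2=24$ and $\mathbb E[\nabla_p\zeta\cdot\nabla_p\zeta]=0$. So the compression of $-\mathcal L_{\rm std}$ to the kernel multiplies $\zeta$ by $\frac32\gamma(1-\mathrm is)$. By the Schur complement formula, as $\gamma\to0$,
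$$\gamma\Phi\to c\,\zeta+\bar c\,\bar\zeta,\qquad c=\frac{1+\mathrm is}{24},\qquad\text{and hence}\qquad\gamma\sigma^2_{\rm std}\to\frac13.$$
At $\gamma=0$,
$$\nabla_p\zeta\cdot\nabla_q\bar\zeta-\nabla_q\zeta\cdot\nabla_p\bar\zeta=4\mathrm i\Lambda,\qquad\Lambda=2|z_1|^2|z_2|^2-|z_1|^4.$$
Since $\check\zeta=\bar\zeta$ and $c^2-\bar c^2=\mathrm is/144$, formula (4) gives $\gamma^2h\to\frac s{18}\int\Lambda\,d\pi$. The conditional mean of $\Lambda$ is $1$ given $p_1=0$, is $-4$ given $p_2=0$, and is $-1$ given both. Consequently,
$$\gamma^2\mathcal G\to \frac s6\quad(D=1),\qquad\gamma^2\mathcal G\to \frac s{18}\quad(D\ge2).$$
Fix $\gamma$ so small that $s\,\mathcal G>M\sigma^2_{\rm std}$.

We now move the example to a torus. Choose $v$ smooth, even and 4-periodic, with $v(x)=x^2/2$ on $[-1,1]$, $v'>0$ on $(0,2)$, and $v''(2)<0$. Take $L=4\ell$ and
$$V_\ell(q)=\sum_{j=1}^d\nu_j^2\,v_\ell(q_j),\qquad v_\ell(x)=\ell^2v(x/\ell),\qquad \nu_j=1\ \text{ for }j\ge3.$$
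The derivatives of $V_\ell$ of order at least 2 are bounded uniformly in $\ell\ge1$. For some $c_0>0$, we have $v(y)-v(x)\ge c_0(y-x)^2$ when $0\le x\le y\le2$. It follows that
$$\int_x^{2\ell}e^{-\nu_j^2v_\ell(y)}dy\le Ce^{-\nu_j^2v_\ell(x)}\qquad(0\le x\le2\ell).$$
By Cheeger's inequality and tensorization, the Poincaré constants are bounded in $\ell$. The constants in Lemma 2 are therefore bounded as well.

Let $\theta$ be an even cutoff, supported in $(-1,1)$ and equal to 1 near 0. Set $\theta_\ell=\theta(q_1/\ell)\theta(q_2/\ell)$ and $A_\ell=\theta_\ell A$. Let $\Phi_\ell$ be the corresponding solution on the torus, and $\Phi$ the polynomial solution found above. Both $A_\ell$ and $\theta_\ell\Phi$ are odd in $(q_2,p_2)$, hence centered. Moreover,
$$-\mathcal L_{\rm std}(\Phi_\ell-\theta_\ell\Phi)=\Phi\;p\cdot\nabla\theta_\ell,$$
which tends to zero in every $H^k$ norm. By Lemma 2 and (10), the values of $\sigma^2_{\rm std}$ and $\mathcal G$ converge to the harmonic ones. A large $\ell$ gives the example. ∎

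#### 6.7.2 Part (b): observables of small standard variance

Let $\vartheta(p)\ge0$ be smooth, nonzero and supported in $\{p^2<2K_{\min}\}$. On this set $U_{\rm AR}$ vanishes, and $\mathcal L_{\rm AR}=\gamma\partial_p^2-V'\partial_p$. Testing the Poisson equation with $A\vartheta$ gives
$$\|A\|^2\int\vartheta\,d\rho_{\rm AR}=\int A\,(\gamma\vartheta'+V'\vartheta)\,\partial_p\Phi_{\rm AR}\,d\mu_{\rm AR}\le C\|A\|\,\|\partial_p\Phi_{\rm AR}\|.$$
By (2), $\sigma^2_{\rm AR}\ge c\|A\|^2$ for all $A$. On the other hand, $\inf_A\sigma^2_{\rm std}/\|A\|^2=0$, because $\Sigma_{\rm std}$ is compact. ∎

#### 6.7.3 Part (c): an abrupt threshold at small friction

Let $H=p^2/2+V$. Testing the standard Poisson equation with $H$ gives $\|A\|^2=\gamma\int p\,\partial_p\Phi\,d\mu_{\rm std}$. By the Cauchy–Schwarz inequality and (2),
$$\gamma\sigma^2_{\rm std}\ge2\|A\|^4. \tag{19}$$
By Laplace's method, $\|A\|^2\to1/2$ as $\lambda\to\infty$.

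Fix $\lambda$, and consider any sequence along which $\gamma\to0$ and $K_{\min}\to K$. The functions $G_\gamma=\gamma\Phi_{\rm AR}$ satisfy
$$\|\partial_pG_\gamma\|^2=\int AG_\gamma\,d\mu_{\rm AR}=\frac{\gamma\sigma^2_{\rm AR}}2.$$
Together with (9), this bounds $G_\gamma$ and $\partial_pG_\gamma$ in $L^2(\mu_{\rm std})$. Along a subsequence they converge weakly to $G$ and $\partial_pG$, and $\gamma\sigma^2_{\rm AR}/2$ tends to a limit $e$.

Set $p_*=\sqrt{2K}$. The momentum densities converge almost everywhere, and boundedly relative to the Gaussian. Their limit $\rho$ is proportional to the function equal to $1$ on $\{|p|<p_*\}$ and to $e^{-p^2/2}$ outside. With $\mu=\pi\otimes\rho$, lower semicontinuity gives
$$\|\partial_pG\|^2_{L^2(\mu)}\le\int AG\,d\mu=e.$$

Multiply (6) by $\gamma$ and pass to the limit. For smooth compactly supported $g$,
$$\int(\partial_pG\,\partial_qg-G\,a^*\partial_pg)\,d\mu=0.$$
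The function $G$ is continuous in $p$ with values in $L^2(\pi)$. Integrating by parts in $p$, we obtain $\rho\,V'\partial_pG+\rho'\,\partial_qG=0$ in the sense of distributions. This equation has three consequences.

- The measure $\rho'$ has atoms at $\pm p_*$, so the traces $G(\cdot,\pm p_*)$ are constant.
- For $|p|<p_*$, we have $V'\partial_pG=0$. Hence $G$ equals a constant $G_0$ on this strip.
- For $|p|>p_*$, we have $p\,\partial_qG=V'\partial_pG$.

It follows that $G\in H^1_{\rm loc}$ and that $p\,\partial_qG=V'\partial_pG$ almost everywhere. Thus $G$ is invariant under the Hamiltonian flow of $H$. Every orbit with $H<K+\lambda$ enters the strip. Therefore $G=G_0$ outside $\Omega=\{H\ge K+\lambda\}$.

The function $G-G_0$ vanishes on the strip, and $\rho$ is proportional to the Gaussian density outside it. The Gaussian Poincaré inequality, applied to the odd extension from each half-line, gives $\|G-G_0\|_{L^2(\mu)}\le\|\partial_pG\|_{L^2(\mu)}\le\sqrt e$. Since $|A|\le2\lambda$,
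$$e=\int_\Omega A\,(G-G_0)\,d\mu\le2\lambda\sqrt{\mu(\Omega)\,e}.$$
Hence $e\le4\lambda^2\mu(\Omega)\le4\lambda^2\mu_{\rm std}(\Omega)$. The minimum of $H$ is $-\lambda$, so $\mu_{\rm std}(\Omega)$ is exponentially small in $\lambda$. Comparison with (19) finishes the proof. ∎
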